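# Identifying causal graphs despite hidden confounders: A spectral theory of random linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider high-dimensional variables linked by an unknown acyclic network of noisy linear equations with independent Gaussian coefficients. Any finite number of the variables may be hidden. We prove that, as the dimensions grow, the observed covariance determines which observed variable causes which, how strongly, and which pairs have a hidden common cause. This includes pairs that are both causally linked and confounded. The hidden graph is unrestricted, and the dimensions and coupling strengths need not be generic. The noise may be Gaussian and coloured, subject to a condition at the top of its spectrum. The graph can be estimated consistently from fewer samples than dimensions. For white noise and generic parameters, the covariance eigenvalues of a *single* variable even determine the whole network of its hidden ancestors, up to one explicit kind of edge reversal.

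## 1 Motivation

Two correlated high-dimensional measurements are rarely isolated from their surroundings. A simple model that takes this into account is

$$X=A_1Z+E_X,\qquad Y=AX+A_2Z+E_Y, \tag{1}$$

with $Z$ unobserved. In reality $Z$ stands for a network of unknown size, and the arrow between $X$ and $Y$ may be reversed or missing. We ask whether second moments can reveal the existence, direction and strength of this arrow.

The *Trace Method* of Janzing et al. (2010) showed that high-dimensional covariances carry causal information when mechanisms are chosen independently. Zscheischler et al. (2011) connected the method to free probability and extended it to small samples. Their theorems concern two noiseless situations, a pure causal link and a pure common cause. On real data their test often rejected both directions, and they suspected a confounder acting on top of a causal link. Jambulapati et al. (2023) sharpened the concentration bounds and studied a regularized statistic for the noisy, unconfounded case. Janzing and Schölkopf (2018a,b) and Rendsburg et al. (2022) estimate the strength of confounding, but take the causal direction and the form of the confounder as known.

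For scalar Gaussian variables, the effect in (1) is not identifiable. With non-Gaussian noise and faithfulness, ancestral relations are identifiable. Even then the effects are in general not unique, and hidden variables that act through a single variable are invisible (Hoyer et al., 2008; Salehkaleybar et al., 2020).

We obtain four results for high-dimensional variables. First, the covariance of a pair determines the strength of its causal link, whatever network surrounds it (Section 2.2). Second, all direct links and confounded pairs among the observed variables are determined (Section 2.3). Third, for white noise and generic parameters, one spectrum determines the number, dimensions and, up to an explicit symmetry, the connections of the hidden ancestors (Section 2.4). Finally, the observed graph and the strengths can be estimated with fewer samples than dimensions (Section 3).

**Random linear networks** express the independence of mechanisms by drawing all coefficients independently, as Janzing and Schölkopf (2018b) do for coefficient vectors.

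**Definition 1 (network)**
A network $\mathcal N$ consists of a finite directed acyclic graph on a set $V$, numbers $d_v>0$ for the vertices and $w_{vu}>0$ for the edges $u\to v$, and compactly supported probability measures $\nu_v$ on $[0,\infty)$. Put $\lambda_v=\max\operatorname{supp}\nu_v$. We require $\lambda_v>0$ if $v$ has no parents and, for some $c_0>0$,

$$\nu_v([\lambda_v-\epsilon,\lambda_v])\ge c_0\,\epsilon\qquad(v\in V,\ 0<\epsilon\le1). \tag{2}$$

A realization of $\mathcal N$ is a sequence, indexed by $n$, of structural equations

$$X_v=\sum_{u\to v}A_{vu}X_u+E_v,\qquad X_v\in\mathbb R^{n_v},\quad n_v/n\to d_v .$$

All matrix entries are drawn once and independently, those of $A_{vu}$ from $N(0,w_{vu}/n)$. The noise vectors are centered and independent of each other and of the matrices. Their covariances $\Omega_v$ are deterministic, have bounded norms, and have spectral measures converging to $\nu_v$. Only the variables in a subset $O\subset V$ are observed.

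Condition (2) holds for white noise, zero noise, every finitely supported $\nu_v$, and stationary noise with a Lipschitz spectral density. A Wishart noise covariance violates (2), but is covered by adding a hidden parent.

## 2 Theory

Let $A=(A_{vu})$, $B=(I-A)^{-1}$ and $\Omega=\operatorname{diag}(\Omega_v)$. The joint covariance is $\Sigma=B\Omega B^T$. The block $B_{ji}$ is the total causal effect: $\mathbb E[X_j\mid do(X_i=x)]=B_{ji}x$. Limits of random quantities in this section are almost sure. A prime always refers to a second network.

**Definition 2 (causal strength and moment series)**
For $i,j\in V$ let

$$\alpha_{ji}=\lim_{n\to\infty}\frac{\|B_{ji}\|_F^2}{n_i},\qquad
M_{ji}(s)=\lim_{n\to\infty}\frac1n\operatorname{tr}\Big(\Sigma_{jj}+\sum_{r\ge1}s^r\,\Sigma_{ji}\Sigma_{ii}^{r-1}\Sigma_{ij}\Big),$$

where the second limit is taken coefficient by coefficient.

Thus $\alpha_{ji}$ is the mean squared response of $X_j$ to a unit intervention on $X_i$ in a random direction. The series $M_{ji}$ involves only the observational covariance of the pair.

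### 2.1 Limiting moments

Let $\mathcal U$ be the open set of all $(s,m,t)\in\mathbb C\times\mathbb C^V\times\mathbb C^V$ with $\operatorname{Re}[t_v(\sigma+m_v)]<1$ for all $v$ and all $\sigma\in[0,\lambda_v]$. On $\mathcal U$ define the holomorphic functions

$$\rho_v=\int\frac{d\nu_v(\sigma)}{1-t_v(\sigma+m_v)},\quad
q_v=d_v\int\frac{(\sigma+m_v)\,d\nu_v(\sigma)}{1-t_v(\sigma+m_v)},\quad
p_v=d_vt_v\rho_v. \tag{3}$$

Fix $i\in V$. The *network equations* are

$$m_v=\sum_{u\to v}w_{vu}q_u,\qquad t_v=s\,1_{v=i}+\sum_{v\to c}w_{cv}p_c . \tag{4}$$

For $s=0$, induction from the sinks gives $t=0$, and induction from the sources then determines $m$. We call this solution the *base point* and denote its values by $m_v^0\ge0$ and $q_v^0>0$.

At the base point $\partial p_v/\partial m_v=0$. The Jacobian of (4) in $(m,t)$ is therefore triangular with unit diagonal in a suitable order. Hence (4) has a unique formal power series solution through the base point, and this series converges for small $s$. Its coefficients are polynomials in $d$, $w$ and the moments of the $\nu_v$.

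**Theorem 1 (network equations)**
*The limits in Definition 2 exist, and $M_{ji}(s)=q_j(s)$ along this solution. Moreover $\alpha=(I-a)^{-1}$, where $a_{vu}=d_vw_{vu}$ for edges $u\to v$ and $a_{vu}=0$ otherwise.*

This is a standard kind of computation in operator-valued free probability (Mingo and Speicher, 2017, Chapters 9 and 10). We include it for completeness.

**Proof:** Let $\Pi$ be the projection onto block $i$, and let

$$H=\begin{pmatrix}-s\Pi&I-A^T\\ I-A&-\Omega\end{pmatrix}=H_0-\mathcal A,\qquad \mathcal A=\begin{pmatrix}0&A^T\\A&0\end{pmatrix}.$$

At $s=0$ the inverse of $H$ is $\left(\begin{smallmatrix}\Sigma&B\\B^T&0\end{smallmatrix}\right)$. So $G=H^{-1}=\left(\begin{smallmatrix}Q&L\\L^T&P\end{smallmatrix}\right)$ is a formal power series with $Q=\sum_{r\ge0} s^r\Sigma(\Pi\Sigma)^r$ and $P(0)=0$. Since $A$ is nilpotent, its coefficients are polynomials in $A,A^T,\Omega,\Pi$. All estimates below are meant coefficient by coefficient.

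Put $\hat q_v=\operatorname{tr}Q_{vv}/n$ and $\hat p_v=\operatorname{tr}P_{vv}/n$, and define $\hat m,\hat t$ from them by (4). All moments of $\|A\|$ are bounded in $n$, so the Gaussian Poincaré inequality gives these quantities variance $O(n^{-2})$. By the Borel–Cantelli lemma it suffices to find the limits of their means.

Gaussian integration by parts in $H_0G=I+\mathcal AG$ gives

$$H_0\,\mathbb EG=I+\mathbb E[\mathcal S(G)G],$$

where $\mathcal S(G)$ is the average of $\tilde{\mathcal A}G\tilde{\mathcal A}$ over an independent copy $\tilde{\mathcal A}$. Regard $\hat m,\hat t$ as block-scalar matrices. The diagonal blocks of $\mathcal S(G)$ are $\hat t-s\Pi$ and $\hat m$. The lower off-diagonal block has entries $\operatorname{var}(A_{xy})L_{yx}$, hence norm $O(\|L\|/n)$, and the upper one is its transpose. With the variance bound we obtain, in operator norm,

$$\begin{pmatrix}-\mathbb E\hat t&I\\ I&-\Omega-\mathbb E\hat m\end{pmatrix}\mathbb EG=I+O(1/n).$$

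Since $\hat t(0)=0$, the first factor can be inverted in the eigenbasis of each $\Omega_v$ by

$$\begin{pmatrix}-t&1\\1&-\mu\end{pmatrix}^{-1}=\frac1{1-t\mu}\begin{pmatrix}\mu&1\\1&t\end{pmatrix}.$$

Taking block traces shows that every subsequential limit of the means solves (3) and (4) as formal series through the base point. Uniqueness proves the first claim.

The block $B_{ji}$ is a sum of matrix products over the directed paths from $i$ to $j$. Different paths are uncorrelated, and each contributes $\prod_{u\to v}w_{vu}n_v/n$ to $\mathbb E\|B_{ji}\|_F^2/n_i$. The same variance bound finishes the proof. □

In particular, for $i\ne j$ we have $\alpha_{ji}>0$ exactly when $i$ is an ancestor of $j$.

### 2.2 Causal influence under confounding

**Theorem 2 (identifiability of causal strength)**
*Let $\mathcal N$ and $\mathcal N'$ be any two networks containing the vertices $i$ and $j$. If $M_{ii}=M'_{ii}$ and $M_{ji}=M'_{ji}$, then $\alpha_{ji}=\alpha'_{ji}$.*

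An example explains the idea. In (1), let $Z$ have identity covariance, $E_X=0$ and $w_{XZ}=1$. With $i=X$ and $f=sq_X$, equations (4) give

$$q_Z=d_Z+f,\qquad q_X=(d_X+f)(d_Z+f),\qquad q_Y=\text{const}+\alpha_{YX}\,q_X+a_{YZ}\,q_Z .$$

As $f$ grows, $s=f/q_X$ rises to the radius of convergence of the moment series and then falls back to zero. On this second branch $q_X$ outgrows the confounder, and $q_Y/q_X\to\alpha_{YX}$.

A related use of extreme values appears in causal discovery for heavy-tailed variables (Gnecco et al., 2021). Here the extreme regime is reached by analytic continuation. The next lemma shows that the example is typical.

**Lemma 1 (a variable outgrows its ancestors)**
*Consider the real solutions of (4) in $\mathcal U$ with $s\ge0$.*

*(a) For each $R$, those with $sq_i\le R$ form a compact subset of $\mathcal U$.*

*(b) There is a constant $C$, depending only on $\mathcal N$, such that all of them satisfy*

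$$0\le\frac{q_j}{q_i}-\alpha_{ji}\le\frac{C}{1+sq_i}\qquad(j\in V).$$

**Proof:** Since $\rho_v>0$, induction from the sinks gives $t_v\ge0$, with $t_v=0$ unless $v$ is $i$ or an ancestor of $i$. In particular $t_i=s$. Let $\bar\sigma_v$ be the mean of $\nu_v$. Induction from the sources gives

$$m_v\ge m_v^0,\qquad q_v\ge d_v(\bar\sigma_v+m_v)\ge q_v^0 . \tag{5}$$

From (3) we read off

$$t_vq_v=d_v(\rho_v-1),\qquad p_vm_v\le t_vq_v,\qquad d_vm_v\rho_v\le q_v\le d_v(\lambda_v+m_v)\rho_v. \tag{6}$$

(a) For $v\neq i$,

$$t_vq_v=\sum_{v\to c}p_cw_{cv}q_v\le\sum_{v\to c}p_cm_c\le\sum_{v\to c}t_cq_c .$$

Hence $t_vq_v\le Csq_i\le CR$ for all $v$. By (5) and (6), all $t_v$ and $\rho_v$ are bounded. The last inequality in (6) then bounds $q_v$ and $m_v$, by induction from the sources.

A limit of such solutions outside $\mathcal U$ would have $t_v(\lambda_v+m_v)=1$ for some $v$. By Fatou's lemma, the bound on $\rho_v$ would then give $\int d\nu_v(\sigma)/(\lambda_v-\sigma)<\infty$. This contradicts (2).

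(b) By (5), $q_u\le Cq_v$ for each edge $u\to v$. Every ancestor $u$ of $i$ therefore satisfies

$$q_u\le Cm_i\le Cq_i/\rho_i .$$

Also $s<1/(\lambda_i+m_i^0)<\infty$, so $\rho_i=1+sq_i/d_i\le Cq_i$. Thus constants are $O(q_i/\rho_i)$ as well.

We claim that $0\le q_j-\alpha_{ji}q_i\le Cq_i/\rho_i$ for all $j$. This is trivial for $j=i$, and was just shown for ancestors of $i$, where $\alpha_{ji}=0$. Any other $j$ has $t_j=0$, so

$$q_j=d_j\bar\sigma_j+\sum_u a_{ju}q_u,\qquad \alpha_{ji}=\sum_ua_{ju}\alpha_{ui}.$$

The claim follows by induction along a causal order. □

It remains to reach large values of $sq_i$ in both networks at once, although their solution curves may fold and have singular points. We use a finite-dimensional version of the global continuation argument of analytic bifurcation theory (Dancer, 1973; Buffoni and Toland, 2003).

It rests on the following classical fact (Chirka, 1989). Every irreducible analytic curve $\mathcal C$ in an open subset of $\mathbb C^N$ has a *normalization* $\eta:\hat{\mathcal C}\to\mathcal C$. This is a proper holomorphic map from a connected Riemann surface that is biholomorphic over the smooth points, and it is unique up to isomorphism.

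**Proof of Theorem 2:** Impose (4) for both networks with a common $s$. The solutions $(s,m,t,m',t')$ form a closed analytic subset of the joint domain. Near the joint base point this set is a smooth curve with coordinate $s$. Let $\mathcal C$ be the irreducible component through that point. Let $\eta$ be its normalization and $b$ the unique preimage of the base point.

By hypothesis and Theorem 1, $q_i=q_i'$ and $q_j=q_j'$ near $b$. By the identity theorem these equalities hold on all of $\hat{\mathcal C}$.

Complex conjugation preserves $\mathcal C$ and lifts to an antiholomorphic involution of $\hat{\mathcal C}$. Near a fixed point, such an involution is $z\mapsto\bar z$ in a suitable coordinate. Its fixed set is thus a closed subset that is a one-dimensional manifold without boundary, and $\eta$ maps it to real solutions. Let $\Gamma$ be the component containing $b$.

The function $s$ changes sign at $b$. It has no other zero on $\Gamma$, because the base point is the only solution with $s=0$. Hence $\Gamma\setminus\{b\}$ is disconnected, so $\Gamma$ is a line rather than a circle. The half-line on which $s\ge0$ is closed and not compact. Since $\eta$ is proper, its image lies in no compact subset of the joint domain.

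By Lemma 1(a), applied to both networks, $sq_i=sq_i'$ is unbounded on this half-line. Along a sequence on which it tends to infinity, Lemma 1(b) gives

$$\alpha_{ji}=\lim q_j/q_i=\lim q_j'/q_i'=\alpha'_{ji}.\qquad\square$$

### 2.3 Locating direct links and confounders

Call a directed path *concealed* if it has at least one edge and all its inner vertices are hidden. The *latent projection* (Pearl, 2000) is the following graph on $O$. It has an edge $i\to j$ if a concealed path leads from $i$ to $j$. It has an edge $i\leftrightarrow j$ if concealed paths lead from some hidden vertex to both $i$ and $j$. A pair may carry both edges.

**Theorem 3 (identifiability of the causal graph)**
*Two networks with the same series $M_{ji}$ for all $i,j\in O$ have the same latent projection.*

**Proof:** By Theorem 2, the matrix $\alpha_O=(\alpha_{ji})_{j,i\in O}$ is determined. For $j\in O$ and $v\in V$, let $\beta_{jv}$ be the sum, over concealed paths from $v$ to $j$, of the product of the entries of $a$ along the path. Let $\beta_O$ be the $O\times O$ part, and write $\beta_h=(\beta_{jh})_{j\in O}$ for hidden $h$. Cutting paths at their observed vertices gives

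$$\alpha_O=(I-\beta_O)^{-1},\qquad(\alpha_{jh})_{j\in O}=\alpha_O\beta_h .$$

The positive entries of $\beta_O=I-\alpha_O^{-1}$ are the directed edges.

Next differentiate (3) and (4) at $s=0$. With $\omega_v=d_v\int(\sigma+m_v^0)^2d\nu_v>0$ and $e_i$ the $i$th unit vector, we get

$$\dot t=e_i+a^T\dot t,\qquad \dot q=a\dot q+\operatorname{diag}(\omega)\dot t .$$

So the coefficient of $s$ in $M_{ji}$ is $T_{ji}=\sum_{v\in V}\alpha_{jv}\omega_v\alpha_{iv}$. Therefore

$$\alpha_O^{-1}T_O\,\alpha_O^{-T}=\operatorname{diag}(\omega_O)+\sum_{h\notin O}\omega_h\beta_h\beta_h^T .$$

The left side is determined. Its positive off-diagonal entries are exactly the bidirected edges. □

### 2.4 Reconstructing the hidden network

Now let a single vertex $o$ be observed. Only its ancestors affect it, so we discard all other vertices. Call such a network *white* if $\nu_v=\delta_{\sigma_v}$ with $\sigma_v>0$ for every $v$. Hidden variables have no fixed scale, so we normalize $\sigma_v=1$ for $v\ne o$.

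The *size* of a white network is its number of vertices plus edges. The network is *generic* if its parameters $d_v,w_{vu},\sigma_o$ are algebraically independent over $\mathbb Q$. This excludes a Lebesgue null set.

**Definition 3 (reversal)**
A set $H$ of hidden vertices is *pendant* if no edge enters it from outside and, for some $c\notin H$, the edges leaving it are exactly $u\to c$ for all $u\in H$. *Reversing* $H$ replaces each edge $u\to v$ inside $H$ by an edge $v\to u$ of weight $w_{vu}w_{cv}/w_{cu}$.

**Theorem 4 (the spectrum determines the network)**
*Let $\mathcal N$ and $\mathcal N'$ be white networks with $M_{oo}=M'_{oo}$, and let $\mathcal N$ be generic. Then the size of $\mathcal N'$ is at least that of $\mathcal N$. If the sizes are equal, or if $\mathcal N'$ is also generic, then $\mathcal N'$ arises from $\mathcal N$ by reversing pendant sets and renaming hidden vertices. Conversely, reversals do not change $M_{oo}$.*

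The coefficients of $M_{oo}$ are just the limiting spectral moments of $\Sigma_{oo}$. An edge inside a pendant set forms a triangle with $c$. Hence a generic network without triangles, for instance a layered one, is determined completely.

We first rewrite the network equations. For a directed path $\pi$ ending at $o$, including the trivial path, let $c_\pi$ be the noise variance of its first vertex times the product of its edge weights. Define the *path polynomial*

$$Z(x)=\sum_\pi c_\pi x^\pi,\qquad x^\pi=\prod_{v\in\pi}x_v .$$

Define also $\phi_v=\sigma_v+\sum_{u\to v}w_{vu}x_u\phi_u$, and $\psi_o=1$, $\psi_v=\sum_{v\to c}w_{cv}x_c\psi_c$ for $v\neq o$. Then $Z=x_o\phi_o$ and $\partial_vZ=\phi_v\psi_v$.

Take $i=o$ and $\chi_v=d_v\rho_v$. Equations (3) and (4) give $\sigma_v+m_v=\phi_v(\chi)$ and $t_v=s\psi_v(\chi)$. Hence $M_{oo}=Z(\chi)$ and

$$\chi_v\,(1-s\,\partial_vZ(\chi))=d_v . \tag{7}$$

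For any complex polynomial $Z$ and complex $d_v\neq0$, equation (7) defines power series $\chi_v(s)$. They are algebraic functions, because the Jacobian at $s=0$ is the identity. Put

$$\ell_v=\log\frac{\chi_v}{d_v}=-\log(1-s\,\partial_vZ(\chi)),\qquad F=\sum_v(d_v\ell_v-\chi_v+d_v)+sZ(\chi).$$

The coefficients of $\chi$, $\ell$ and $F$ are polynomials over $\mathbb Q$ in $d$ and the coefficients of $Z$. Equation (7) says that $\sum_v(d_v\log\chi_v-\chi_v)+sZ(\chi)$ is stationary in $\chi$. Consequently

$$\partial_sF=Z(\chi),\qquad DF=\sum_v(Dd_v)\,\ell_v+s\sum_\pi(Dc_\pi)\,\chi^\pi \tag{8}$$

for every derivation $D$ of a field containing the parameters, applied to each coefficient. Since $F(0)=0$, the series $F$ and $M_{oo}$ determine each other.

The proof of Theorem 4 takes four lemmas. The first reads parameters from complex singularities, in the spirit of Fefferman's (1994) reconstruction of a neural network from its input–output map.

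**Lemma 2 (dimensions from residues)**
*Let $(Z,d)$ come from a generic white network with $N$ vertices. Let $Z'$ be a complex polynomial in $N'$ variables and $d'\in(\mathbb C\setminus\{0\})^{N'}$, and suppose $F'=F$. Then $N'\ge N$. If $N'=N$, there is $J\in GL_N(\mathbb Q)$ with $d'=Jd$ and $\ell=J^T\ell'$.*

**Proof:** Work on the compact Riemann surface of the field $\mathbb C(s,\chi,\chi')$. The differential of $F$ is $\sum_v d_v\,\mathrm d\chi_v/\chi_v$ plus the differential of a meromorphic function. Comparing residues gives an identity of divisors,

$$\sum_vd_v\operatorname{div}\chi_v=\sum_ud'_u\operatorname{div}\chi'_u . \tag{9}$$

The divisors $\operatorname{div}\chi_v$ are linearly independent. Otherwise $\prod_v\chi_v^{k_v}$ would be constant for some integers $k_v$, not all zero. Then $\sum_v k_v\ell_v=0$, and the coefficient of $s$ gives $\sum_vk_v\partial_vZ(d)=0$. This contradicts genericity, because the terms $c_\pi d^{\pi\setminus v}$ with $v\in\pi$ are distinct monomials in the parameters.

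Evaluating (9) at $N$ suitable points now gives $d=Rd'$ with a rational $N\times N'$ matrix $R$. The $d_v$ are linearly independent over $\mathbb Q$, so $R$ has rank $N$ and $N'\ge N$.

If $N'=N$, put $J=R^{-1}$. Substituting $d'=Jd$ in (9) and using linear independence of the $d_v$ again gives $\operatorname{div}\chi_v=\sum_uJ_{uv}\operatorname{div}\chi'_u$. A meromorphic function without zeros and poles is constant. Clearing denominators, taking logarithms and evaluating at $s=0$ therefore yields $\ell_v=\sum_uJ_{uv}\ell_u'$. □

Let $K$ be the field generated over $\mathbb Q$ by the coefficients of $F$, and let $\bar K$ be its algebraic closure in $\mathbb C$. We use that in characteristic zero a derivation extends uniquely to algebraic extensions.

**Lemma 3 (the parameters are algebraic over the moments)**
*All parameters of a generic white network lie in $\bar K$.*

**Proof:** An automorphism $g$ of $\mathbb C$ fixing $K$ sends $(Z,d)$ to a pair with the same $F$. By Lemma 2, $(gd,g\ell)$ takes only countably many values as $g$ varies. An element transcendental over the countable field $K$ has an uncountable orbit. Thus the $d_v$ and all coefficients of the $\ell_v$ lie in $\bar K$.

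Let $D_v=\partial/\partial d_v$, extended to the algebraic closure of the field generated by the parameters. By (8), $D_vF=\ell_v$, so $D_vK\subset\bar K$. Differentiating minimal polynomials gives $D_v\bar K\subset\bar K$.

Since $Z(d)\in K$, all partial derivatives of $Z$ at $d$, of all orders, lie in $\bar K$. By Taylor's formula so do the $c_\pi$. Each remaining parameter is one of the $c_\pi$ or a quotient of two of them. □

**Lemma 4 (the path polynomial)**
*If two generic white networks have the same $F$, then $d'=d$ and $Z'=Z$ after renaming vertices.*

**Proof:** By Lemma 2, applied in both directions, $N'=N$, $d'=Jd$ and $\ell'=R^T\ell$ with $R=J^{-1}$. We must show that $J$ is a permutation matrix.

By Lemma 3, each of the two parameter lists is a transcendence basis of $\bar K$. The partial derivatives for both lists are therefore derivations of $\bar K$. By (8), $D_v-\sum_uJ_{uv}D'_u$ vanishes on $K$, and hence on $\bar K$.

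So the $D_v$ and the $D'_u$ have the same common kernel $K_0$. This field contains all $c_\pi$ and $c'_\pi$. The $d_v$ are algebraically independent over $K_0$, since a polynomial over $K_0$ that vanishes at $d$ has all its derivatives vanishing there. Consequently:

> Every polynomial identity in $d$ over $K_0$ remains true when $d$ is replaced by any $x\in\mathbb C^N$.

The coefficient of $s$ in $F=F'$ thus gives $Z(x)=Z'(Jx)$.

Fix a vertex $u$ of $\mathcal N'$. Let $\Delta=\sum_\xi\xi\,\partial/\partial\xi$, where $\xi$ runs over the weights of the edges leaving $u$. If $u=o$, let $\xi$ run instead over $\sigma'_o$ and the weights of the edges entering $o$. In both cases $\Delta c'_\pi=1_{u\in\pi}c'_\pi$ and $\Delta d'=\Delta d=0$. Moreover $\Delta$ commutes with all $D'_b$, so it preserves $K_0$.

By (7) and (8), $\Delta F'=\chi_u'-d_u'$. On the other hand, $\Delta F=sW(\chi)$, where $W(x)=\sum_\pi(\Delta c_\pi)x^\pi$ has coefficients in $K_0$. Hence

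$$(Jx)_u\Big(\exp\Big(\sum_vR_{vu}\ell_v\Big)-1\Big)=sW(\chi) \tag{10}$$

for $x=d$. By the principle above, (10) holds for every $x$, with $\chi$ and $\ell$ computed from (7) with $x$ in place of $d$.

Given $y\in\mathbb C^N$, put

$$z_v=\partial_vZ(y),\qquad U=\sum_bJ_{ub}y_b,\qquad S=\sum_bJ_{ub}y_bz_b .$$

The polynomials $\partial_vZ$ are linearly independent over $\mathbb Q$ by the proof of Lemma 2. So, for $y$ outside a proper algebraic set, the $z_v$ are distinct and nonzero and $U\neq0$.

The solution of (7) is unique and jointly analytic in $(s,x)$ near $(0,y)$. For $x_v=y_v(1-sz_v)$ it equals $y$. Thus (10) becomes

$$\prod_v(1-sz_v)^{R_{vu}}=\frac{U-sS}{U-sS+sW(y)} .$$

Some $R_{vu}$ is positive, because $\ell'_u$ and all $\ell_v$ have positive linear coefficients. Fix such a $v$ and compare logarithmic derivatives at $s=1/z_v$. The residue on the left is $R_{vu}$. A positive residue on the right must equal $1$ and come from the numerator. Hence $R_{vu}=1$ and $Uz_v=S$.

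The last equality is then a polynomial identity in $y$. The $c_\pi$ are linearly independent over $\mathbb Q$, so it holds for each path separately:

$$U\,\partial_vy^\pi=\Big(\sum_{b\in\pi}J_{ub}\Big)y^\pi .$$

Taking a path through $v$ shows that $U$ is a multiple of $y_v$. So $J_{uv}$ is the only nonzero entry in row $u$, and $J_{uv}=1/R_{vu}=1$. As $J$ is invertible, it is a permutation matrix. □

**Lemma 5 (from paths to edges)**
*Two generic white networks with the same $d$ and $Z$ differ by reversals of pendant sets.*

**Proof:** The only linear monomial of $Z$ identifies $o$. Two vertices are comparable in the ancestor order exactly when they occur in a common monomial. So the networks have the same comparable pairs. Call such a pair *flipped* if they order it differently.

The variables of $\phi_v$ are exactly the ancestors of $v$. We claim that $\phi_v$ is irreducible unless it is constant. Factors of a multilinear polynomial have disjoint variables. A proper factorization would therefore give a relation $\kappa_\emptyset\kappa_{S\cup T}=\kappa_S\kappa_T$ among nonzero coefficients of $\phi_v$, with $S$ and $T$ disjoint and nonempty. The left side contains one weight of an edge into $v$, and the right side contains two. This contradicts genericity.

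Both $\phi_v$ and $\phi'_v$ divide the multilinear polynomial $\partial_vZ$. The two ancestor sets of $v$ are therefore equal or disjoint. If $v$ belongs to a flipped pair, they are disjoint, and $v$ is flipped with each of its ancestors in either network.

Let $H$ be a connected component, with at least two vertices, of the graph of flipped pairs. Then $o\notin H$, and $H$ contains all ancestors of its members in both networks. All comparable pairs in $H$ are flipped. We show that $H$ is pendant in $\mathcal N$.

For $u\in H$ put

$$\gamma_u=\sum_{u\to c,\ c\notin H}w_{cu}x_c\psi_c .$$

This polynomial contains no variable from $H$. Let $v\in H$ be a source of $\mathcal N$. Summing over the paths $\pi$ of $\mathcal N$ that start at $v$ and stay in $H$, and writing $w(\pi)$ for the product of their weights, we have

$$\sum_\pi w(\pi)\,x^{\pi\setminus v}\,\gamma_{\operatorname{end}(\pi)}=\partial_vZ=\phi'_v\psi'_v .$$

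Here $\phi_v'$ contains only variables from $H$, and $\psi'_v$ contains none.

If $u\in H$ is $v$ or a descendant of $v$ in $\mathcal N$, then $\mathcal N'$ has a path from $u$ to $v$. In $\mathcal N$ its vertices have the opposite order. Comparing the coefficients of the corresponding monomial shows that $\gamma_u$ is a nonzero multiple of $\psi'_v$. Any comparable pair in $H$ descends from a common source, and $H$ is connected. Hence all $\gamma_u$ with $u\in H$ are nonzero and proportional.

The polynomials $x_c\psi_c$ have disjoint sets of monomials. So the vectors $(w_{cu})_{c\notin H}$, with zeros for missing edges, are nonzero and proportional for $u\in H$. By genericity their common support is a single vertex. Thus $H$ is pendant.

A reversal preserves $Z$, because the extra factors telescope along each path through $H$. Different components $H$ are joined by no edge, so we may reverse all of them. The resulting network has the same path polynomial as $\mathcal N'$ and orders every comparable pair in the same way. It therefore has the same paths, edges and weights. □

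**Proof of Theorem 4:** By Lemma 3, the transcendence degree of $K$ is the size of $\mathcal N$ plus one. The field generated by the parameters of $\mathcal N'$ contains $K$. So $\mathcal N'$ has at least that many parameters, and it is generic if it has exactly that many. Lemmas 4 and 5 now apply. The converse holds because reversals preserve $d$ and $Z$. □

## 3 Algorithm and consistency

We return to general networks with observed set $O$. Suppose the noise is Gaussian and, for one draw of the matrices, we see $k=k(n)$ independent samples. The full covariance cannot be estimated when $k<n$, but its spectral moments can (Kong and Valiant, 2017). A simple version of this idea suffices.

**Estimating the moments.** Each coefficient of $M_{ji}$ is the limit of a normalized trace of a product of $r$ observed blocks of $\Sigma$, for some $r\ge1$. Split the sample into $r$ batches of size $\lfloor k/r\rfloor$, and replace each factor by its empirical version from a different batch. If $k<r$, use zero. Let $\hat M$ be the array of these estimates and $M(\mathcal N)$ the array of the limits. Writing $M_r$ for the entries with $r$ factors, define

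$$\operatorname{dist}(M,M')=\sum_{r\ge1}2^{-r}\min\{1,\|M_r-M'_r\|_\infty\}.$$

**Choosing a network.** Let $\mathcal K_h$ be the class of networks containing $O$ that satisfy:

- there are at most $h$ vertices, and all $d_v,w_{vu}$ lie in $[1/h,h]$;
- all $\lambda_v\le h$, and $\lambda_v\ge1/h$ at the sources;
- condition (2) holds with $c_0=1/h$.

Every network lies in some $\mathcal K_h$. With weak convergence of the $\nu_v$, each $\mathcal K_h$ is compact; condition (2) passes to limits by the portmanteau theorem. On $\mathcal K_h$, the maps $M$ and $\alpha$ are continuous and the latent projection is locally constant. We select the first class that fits, a standard device for countable unions of closed hypotheses (cf. Dembo and Peres, 1994).

---
**Algorithm 1** Moment matching

1. **Input:** $k$ samples of $(X_i)_{i\in O}$ and a tolerance $\epsilon_n$.
2. Compute $\hat M$.
3. Find the least $h\le n$ such that some $\hat{\mathcal N}\in\mathcal K_h$ has $\operatorname{dist}(\hat M,M(\hat{\mathcal N}))<\epsilon_n$. If there is none, abstain.
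4. Take the first such $\hat{\mathcal N}$ in a fixed dense sequence in $\mathcal K_h$.
5. **Output:** its latent projection and its causal strengths $\hat\alpha_O$.

---

**Theorem 5 (consistency with few samples)**
*Let $\liminf\log k/\log n\ge1$, for example $k=\lceil n/\log n\rceil$. There are tolerances $\epsilon_n$, not depending on the network, with the following property. Take any realization in which $|n_v/n-d_v|$ and the 1-Wasserstein distance between the spectral measure of $\Omega_v$ and $\nu_v$ are $O(1/\log n)$. Then Algorithm 1 returns the true latent projection with probability tending to one, and $\hat\alpha_O\to\alpha_O$ in probability.*

*If all $\nu_v$ are point masses and a bound on $|V|$ is known, then a truncated version of the algorithm has the same property with $k\ge n^{1-\delta}$, where $\delta>0$ depends only on that bound.*

**Proof:** Given the matrices, each entry of $\hat M$ with $r\le k$ is unbiased for the corresponding normalized trace. For the empirical covariance $\hat\Sigma$ of $b$ Gaussian samples and a fixed matrix $W$,

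$$\operatorname{var}\operatorname{tr}(W\hat\Sigma)\le\frac2b\|\Sigma\|^2\|W\|_F^2,\qquad
\mathbb E\hat\Sigma^2=\Sigma^2+\frac{\Sigma^2+\Sigma\operatorname{tr}\Sigma}{b}.$$

Apply the Efron–Stein inequality over the batches, and use the second formula for each of the other $r-1$ factors. The conditional variance is at most

$$C_r\|\Sigma\|^{2r}\,\frac{(1+n/k)^{r-1}}{nk}, \tag{11}$$

which tends to zero. By Theorem 1, $\hat M\to M(\mathcal N)$ in probability for every realization, also along subsequences.

Let $e_h(n)$ be the supremum of $\mathbb E\operatorname{dist}(\hat M,M(\mathcal N))$ over $\mathcal N\in\mathcal K_h$ and all $n_v,\Omega_v$ with $\|\Omega_v\|\le h$ and both approximation errors at most $h/\log n$. Then $e_h(n)\to0$. Otherwise compactness would produce, along a subsequence, a realization of a limit network that contradicts the previous paragraph.

Set

$$\epsilon_n^2=\frac1n+\sum_h2^{-h}e_h(n).$$

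Then $\epsilon_n\to0$ and $e_h(n)/\epsilon_n\to0$ for every $h$. By Markov's inequality, the true network satisfies $\operatorname{dist}(\hat M,M(\mathcal N))<\epsilon_n$ with probability tending to one.

Let $h_*$ be the least $h$ with $M(\mathcal N)\in M(\mathcal K_h)$. The compact sets $M(\mathcal K_h)$ with $h<h_*$ have positive distance from $M(\mathcal N)$. So, with probability tending to one, the algorithm selects $\hat{\mathcal N}\in\mathcal K_{h_*}$ with

$$\operatorname{dist}(M(\hat{\mathcal N}),M(\mathcal N))<2\epsilon_n .$$

Every limit point of such networks has the true moments. By Theorems 2 and 3 it has the true strengths and latent projection. Compactness of $\mathcal K_{h_*}$ proves the first statement.

For the second statement there are finitely many graphs, and for each of them the moments are polynomials in finitely many parameters. Apply Hilbert's basis theorem to the differences of the moments, for each pair of graphs. This gives $r_0$ such that agreement of the $M_r$ for $r\le r_0$ implies agreement for all $r$. Truncate $\operatorname{dist}$ at $r_0$, restrict $\mathcal K_h$ to these networks, and repeat the proof. For $r\le r_0$ and $\delta=1/(r_0+1)$, the bound (11) still tends to zero. □

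## 4 Discussion

In random linear networks, a causal link can be separated from any amount of confounding using second moments alone. The reason is that each variable outgrows all its ancestors along the analytic continuation of its moment series. This settles, for this model class, the identifiability of the mixed situation that Zscheischler et al. (2011) suspected in their data. For generic white networks, the hidden structure can be recovered as well.

Independent Gaussian coefficients are a stronger assumption than rotation invariance, and some strengthening is necessary. If noiseless Haar orthogonal mechanisms were allowed, $X$ could be a rotated copy of a hidden variable, and every link $X\to Y$ could be rewritten as pure confounding. We do not know whether condition (2) can be dropped. Feedback loops are not covered.

The results identify graphs and strengths, not the individual entries of the effect matrices. Algorithm 1 shows that consistent estimation is possible, but we claim neither computational efficiency nor a rate of convergence, and we have not tested it on data. Since the identification rests on analytic continuation, it may be sensitive to violations of the model. Quantifying this sensitivity for small hidden networks is the natural next step.

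## References

Buffoni, B. and Toland, J. (2003). *Analytic Theory of Global Bifurcation*. Princeton University Press.

Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.

Dancer, E. N. (1973). Global structure of the solutions of non-linear real analytic eigenvalue problems. *Proc. London Math. Soc.* 27.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10.

Gnecco, N., Meinshausen, N., Peters, J. and Engelke, S. (2021). Causal discovery in heavy-tailed models. *Ann. Statist.* 49.

Hoyer, P. O., Shimizu, S., Kerminen, A. J. and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reasoning* 49.

Jambulapati, A., Hasson, H., Park, Y. and Wang, Y. (2023). Testing causality for high dimensional data. arXiv:2303.07774.

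Janzing, D., Hoyer, P. O. and Schölkopf, B. (2010). Telling cause from effect based on high-dimensional observations. *ICML*.

Janzing, D. and Schölkopf, B. (2018a). Detecting confounding in multivariate linear models via spectral analysis. *J. Causal Inference* 6.

Janzing, D. and Schölkopf, B. (2018b). Detecting non-causal artifacts in multivariate linear regression models. *ICML*.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.

Mingo, J. A. and Speicher, R. (2017). *Free Probability and Random Matrices*. Springer.

Pearl, J. (2000). *Causality*. Cambridge University Press.

Rendsburg, L., Chennuru Vankadara, L., Ghoshdastidar, D. and von Luxburg, U. (2022). A consistent estimator for confounding strength. arXiv:2211.01903.

Salehkaleybar, S., Ghassami, A., Kiyavash, N. and Zhang, K. (2020). Learning linear non-Gaussian causal models in the presence of latent variables. *J. Mach. Learn. Res.* 21.

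Zscheischler, J., Janzing, D. and Zhang, K. (2011). Testing whether linear equations are causal: A free probability theory approach. *UAI*. arXiv:1202.3779.
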